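\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\A}{\textit{Act}}
\newcommand{\Sim}{\sqsubseteq}
\newcommand{\GSim}{\preceq}
\newcommand{\dist}{\mathcal{D}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lift}[1]{\mathrel{\overline{#1}}}
\newcommand{\pone}{\mathtt{I}}
\newcommand{\ptwo}{\mathtt{II}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\PiP}[1]{\mathrm{\Pi}^{p}_{#1}}
\newcommand{\SigP}[1]{\mathrm{\Sigma}^{p}_{#1}}
\newcommand{\PiR}[1]{\mathrm{\Pi}_{#1}\Real}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\bin}{\mathrm{bin}}

\begin{document}

\title{Probabilistic Alternating Simulation with Three Independent Players
Is Complete for the Fourth Level of the Real and Polynomial Hierarchies}
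\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Probabilistic alternating simulation (PA-simulation) compares what a team of players can
enforce from two states of a probabilistic game structure. We determine its complexity for
every fixed number of team members and opponents, where the players randomise independently
and the structure is an explicit table of probabilities written in binary.
For one player against two, the problem is complete for $\PiR4$, the
$\forall\exists\forall\exists$ fragment of the theory of the reals. If each of the three
players has only two actions, it is complete for the class $\PiP4$ of the polynomial hierarchy.
All other team sizes give a problem that is polynomial or complete for level one, two or four.
With a bounded number of actions, the coarser game simulation, for which PA-simulation was
proposed as a tractable substitute, is in coNP. Under the same bound, PA-bisimilarity is
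computable in polynomial time and PA-simulation in pseudo-polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation relation allows one to verify a small system in place of a large one. Much of its
appeal is its low cost. On explicitly given finite systems, simulation is computable in
polynomial time, and this remains so after adding either probabilistic
transitions~\cite{BEM00,ZHEJ08} or several players with deterministic strategies~\cite{AHKV98}.

Probabilistic game structures (PGSs) have both features, and their players may randomise.
Zhang and Pang~\cite{ZP10} showed that \emph{probabilistic alternating simulation}
(PA-simulation) on these structures preserves a fragment of probabilistic alternating-time
temporal logic. In~\cite{ZP12} they proposed a polynomial-time algorithm for two players, and
remarked that their results extend to any finite set of players. They offered the relation as
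a tractable substitute for the coarser \emph{game simulation} of de Alfaro et al.~\cite{dAMRS08}.

The definition of PA-simulation has four alternating quantifiers over mixed actions, and any
efficient algorithm has to remove them. In this paper we determine how many can be removed.
Suppose that a team of $c$ players faces $o$ opponents and that all players randomise
independently. Players who share a source of randomness count as one player, so shared
randomness within a side is covered too. Table~\ref{tab:levels} assigns a level to each pair
$(c,o)$. At level $\ell$, and with probabilities written in binary, deciding PA-simulation is
\begin{itemize}
\item complete for the class $\PiR\ell$ of the real hierarchy if the number of actions is
      unrestricted, and
\item complete for the class $\PiP\ell$ of the polynomial hierarchy if each player has at most
      $m$ actions, for any fixed $m\geq2$.
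\end{itemize}
So with one player against two, no quantifier can be removed unless these hierarchies
collapse. This holds even with two actions each, when the four quantifiers range over just six
real numbers and the condition under them is a maximum flow problem. The main step of the
proof is a flow network that reads an entire Boolean assignment from a single probability and
its square.

\begin{table}[t]
\centering
\caption{Levels for a team of $c$ players against $o$ opponents; P stands for polynomial time.
For a fixed bound $m\geq2$ on the number of actions, all four numerical entries on the right
become coNP-complete.}
\label{tab:levels}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|ccc|ccc}
 & \multicolumn{3}{c|}{PA-simulation} & \multicolumn{3}{c}{Game simulation}\\
 & $o=0$ & $o=1$ & $o\geq2$ & $o=0$ & $o=1$ & $o\geq2$\\ \hline
$c=0$    & P & P & 2 & P & P & P\\
$c=1$    & P & 1 & 4 & P & 1 & 1\\
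$c\geq2$ & 2 & 2 & 4 & P & 2 & 2
\end{tabular}
\end{table}

We classify game simulation as well, and the comparison goes the opposite way from what was
expected. For one player against two, with two actions each, game simulation is coNP-complete
while PA-simulation is $\PiP4$-complete. On the same structures PA-bisimilarity is computable
in polynomial time.

The entry $c=o=1$ contradicts the main claim of~\cite{ZP12} unless P${}={}$NP.
Example~\ref{ex:pennies} identifies the step that fails. We recover a polynomial-time algorithm
when the numbers of players and actions are fixed and the probabilities have a polynomially
bounded common denominator.

\paragraph{Related work.}
De Alfaro et al.~\cite{dAMRS08} decide their relations through the theory of the reals and ask
whether more efficient algorithms exist. Chatterjee et al.~\cite{CdAMR10} compute game
simulation in polynomial time for turn-based games and in exponential time for two-player
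concurrent games. They also prove square-root-sum hardness for the associated distances.
Zhang and Pang~\cite{ZP22} characterise two-player PA-simulation by a modal logic.
The polynomial entries of Table~\ref{tab:levels} are essentially the known results on
probabilistic simulation~\cite{BEM00,ZHEJ08}. Brice et al.~\cite{BHMST26} study teams without
shared randomness, for reachability objectives and an extension of ATL.
We know of no published complexity classification of simulation for such teams.

Complete problems for the second level of the real hierarchy include the Hausdorff distance of
semi-algebraic sets~\cite{JKM24,SS24}. Our real lower bounds at levels two and four start from
a normal form of Schaefer and \v{S}tefankovi\v{c}~\cite{SS24}. The use of two independent
players to multiply numbers is familiar from hardness proofs for Nash equilibria
(e.g.,~\cite{SS17}). Our two-action construction has several precursors.
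Carstensen~\cite{Car83} shows that a parametric minimum cut can have exponentially many
breakpoints, and Matsui~\cite{Mat96} obtains NP-hardness from a single product of linear
functions by means of geometrically growing weights. We also use the correspondence between
Boolean polynomials and closure problems~\cite{Pic76}, and the idea from roof
duality~\cite{HHS84} of treating a variable and its complement separately.

\paragraph{Structure of the paper.}
Sect.~\ref{sec:prelim} introduces the model and the complexity classes.
Sect.~\ref{sec:lower} proves the lower bounds. Sect.~\ref{sec:upper} gives matching decision
procedures and the resulting theorems. Sect.~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $\dist(S)$ for the set of probability distributions on a finite set $S$, and
$\Delta\cdot k$ for the expectation of $k:S\to\Real$ under $\Delta\in\dist(S)$.

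\begin{definition}
A \emph{PGS of type $(c,o)$} has a team $\pone$ of $c$ players and a team $\ptwo$ of $o$
players. It is a tuple $\G=\langle S,\L,\A,\delta\rangle$, where
\begin{itemize}
\item $S$ is a finite set of states and $\L$ gives each state a label;
\item $\A$ is the product of the finite nonempty action sets of the players;
\item $\delta:S\times\A\to\dist(S)$ gives the distribution of the next state.
\end{itemize}
\end{definition}

The type is always fixed. The function $\delta$ is input as a full table of rationals in
binary. A \emph{mixed action} of a team consists of one distribution on actions for each
member, so an empty team has exactly one. We use $\pi,\pi'$ for mixed actions of team $\pone$
and $\sigma,\sigma'$ for those of team $\ptwo$. For a table $f$ on $\A$, let $f(\pi,\sigma)$ be
its expectation when all players draw their actions independently. This defines
$\delta(s,\pi,\sigma)$ in particular.

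For $R\subseteq S\times S$, write $\Delta\lift{R}\Theta$ if some distribution on $R$, called a
\emph{weight function}, has marginals $\Delta$ and $\Theta$. Let $R(T)$ be the image of
$T\subseteq S$. A set $U$ is an \emph{up-set} if $R(U)\subseteq U$, and $k:S\to\Real$ is
\emph{$R$-monotone} if $s\mathrel{R}t$ implies $k(s)\leq k(t)$. By taking level sets, the
monotone functions into $[0,1]$ are the convex combinations of indicators of up-sets.
Finding a weight function is a maximum flow problem~\cite{BEM00}, and the max-flow min-cut
theorem gives the following standard fact.

\begin{lemma}\label{lem:hall}
$\Delta\lift{R}\Theta$ iff $\Delta(T)\leq\Theta(R(T))$ for all $T\subseteq S$. For a preorder
$R$, this holds iff $\Delta(U)\leq\Theta(U)$ for all up-sets $U$, and iff
$\Delta\cdot k\leq\Theta\cdot k$ for all $R$-monotone $k$.
\end{lemma}

\begin{definition}\label{def:sim}
Let $\Step_R(s,t)$ be the statement
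\[
\forall\pi\ \exists\pi'\ \forall\sigma'\ \exists\sigma:\quad
\delta(s,\pi,\sigma)\lift{R}\delta(t,\pi',\sigma').
\]
Put $\Pre(k)(s)=\max_\pi\min_\sigma\delta(s,\pi,\sigma)\cdot k$, and let $\Val_R(s,t)$ be the
statement
\[
\Pre(k)(s)\leq\Pre(k)(t)\quad\text{for all $R$-monotone }k:S\to[0,1].
\]
A relation $R$ between equally labelled states is a \emph{PA-simulation} if all its pairs
satisfy $\Step_R$, and a \emph{game simulation} if all its pairs satisfy $\Val_R$.
\end{definition}

We write $\Sim$ for the largest PA-simulation and $\GSim$ for the largest game simulation.
For type $(1,1)$ these are the relation of~\cite{ZP10,ZP12} and the kernel of the a priori
simulation metric of~\cite{dAMRS08}. \emph{PA-bisimilarity} is the largest symmetric
PA-simulation.

Both statements are monotone in $R$. Hence $\Sim$ is reached from equality of labels in at most
$|S|^2$ rounds, each of which deletes the pairs that violate $\Step$ for the current relation.
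Moreover, $s\Sim t$ iff $\L(s)=\L(t)$ and $\Step_{\Sim}(s,t)$. The same holds for $\GSim$ and
$\Val$. Both relations are reflexive, and $\GSim$ is transitive because a relation and its
transitive closure have the same monotone functions. Since $\Step_R$ implies $\Val_R$, we have
${\Sim}\subseteq{\GSim}$.

\begin{example}\label{ex:pennies}
Take type $(1,1)$ with two actions each. Let $e_0,e_1$ be absorbing states with labels of their
own, and let $\L(s)=\L(t)$. From $s$ the game moves to $e_1$ if the two actions agree and to
$e_0$ otherwise. From $t$ it always moves to $e_0$. Against each deterministic $\pi$ at $s$,
some $\sigma$ leads to $e_0$ with certainty, so the condition in $\Step$ holds for these $\pi$.
The uniform $\pi$ reaches $e_1$ with probability $\frac12$ whatever $\sigma$ is, so
$s\not\Sim t$. Thus the first quantifier cannot be restricted to deterministic actions. The
algorithm of~\cite{ZP12} relies on that restriction (the first lemma of its Sect.~4).
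\end{example}

\subsection*{The Two Hierarchies}
All reductions are polynomial-time many-one. We write $\PiP\ell$ and $\SigP\ell$ for the classes
of the polynomial hierarchy, so $\PiP1$ is coNP. The class $\PiR\ell$ consists of the problems
reducible to the truth of prenex sentences over the ordered field $\Real$ with $\ell$
alternating quantifier blocks, the first of them universal. One has
$\PiP\ell\subseteq\PiR\ell\subseteq\mathrm{PSPACE}$. We use the following known results.

\begin{proposition}\label{prop:known}
Let $\ell\geq2$ be even.
\begin{enumerate}
\item[(a)] {\rm\cite{Sto76}} Deciding $\forall a^1\exists a^2\cdots\exists a^\ell\,\varphi$,
for Boolean vectors $a^i$ and a 3-CNF $\varphi$, is $\PiP\ell$-complete.
\item[(b)] {\rm\cite{SS24}} Deciding
$\forall\xi_1\exists\xi_2\cdots\exists\xi_\ell:p(\xi_1,\dots,\xi_\ell)=0$, where each $\xi_i$
ranges over $[0,1]^n$ and $p$ is an integer polynomial of bounded degree, is
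$\PiR\ell$-complete.
\item[(c)] {\rm\cite{Mne88,Sho91}} Let $\chi$ give a sign $\pm1$ to every increasing triple from
$\set{1,\dots,n}$. Deciding that no $n$ points in the plane have these orientations is
$\PiR1$-complete.
\item[(d)] {\rm\cite{BPR06}} Sentences over $\Real$ with rational coefficients, a fixed number
of variables and bounded degree are decidable in polynomial time.
\end{enumerate}
\end{proposition}

\section{Encoding Formulas in Probabilistic Game Structures}
\label{sec:lower}

All our reductions pass through one kind of constraint on the four mixed actions in $\Step$.

\begin{definition}
A \emph{closure constraint} is a finite nonempty poset $V$ with two tables
$f_v,g_v:\A\to\mathbb{Q}$ for each $v\in V$. The \emph{weight} of $v$ is
$f_v(\pi,\sigma)-g_v(\pi',\sigma')$. The constraint \emph{holds} at $(\pi,\pi',\sigma',\sigma)$
if every up-set of $V$ has total weight at most $0$.
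\end{definition}

A weight can be any rational linear combination of $1$, of action probabilities, and of
products of action probabilities of two different players, both primed or both unprimed. A
one-element poset expresses an inequality, and a disjoint union of posets expresses a
conjunction. So equations can be expressed too.

\begin{lemma}\label{lem:gadget}
Suppose $c+o\geq1$ and every player has at least two actions. From a closure constraint one can
build in polynomial time a PGS with the same players and actions, and states $s,t$, such that:
\begin{enumerate}
\item[(a)] $s\Sim t$ iff $\forall\pi\,\exists\pi'\,\forall\sigma'\,\exists\sigma$ the constraint
holds;
\item[(b)] $s\GSim t$ iff for all monotone $\kappa:V\to[0,\infty)$,
\[
\max_\pi\min_\sigma\sum_v\kappa(v)f_v(\pi,\sigma)\ \leq\
\max_{\pi'}\min_{\sigma'}\sum_v\kappa(v)g_v(\pi',\sigma');
\]
\item[(c)] if $o=1$ and all $g_v$ are zero, then $s\Sim t$ iff $s\GSim t$.
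\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_\bot$ be $V$ with a new least element $\bot$. The states are $s$, $t$, the elements of
$V_\bot$, two states $\lo_u,\hi_u$ for each $u\in V$, and two absorbing states $e_0,e_1$. The
classes of equally labelled states are $\set{s,t}$, $V_\bot$, the sets $\set{\lo_u,\hi_u}$,
$\set{e_0}$ and $\set{e_1}$.

If $c\geq1$, then $\lo_u$ moves to $e_0$, and at $\hi_u$ one member of team $\pone$ chooses
between $e_0$ and $e_1$. If $c=0$, then $\hi_u$ moves to $e_0$, and at $\lo_u$ one member of
team $\ptwo$ makes this choice. Choosing $e_0$ shows $\lo_u\Sim\hi_u$. The indicator of $e_1$
in the first case, and of $e_0$ in the second, shows $\hi_u\not\GSim\lo_u$.

A state $v\in V_\bot$ ignores the actions. It draws $u\in V$ uniformly, and moves to $\hi_u$ if
$u\leq v$ and to $\lo_u$ otherwise. For two such states, both $\Step_{\Sim}$ and $\Val_{\GSim}$
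ask for a weight function (Lemma~\ref{lem:hall}), and the labels force it to preserve $u$. One
exists for $(v,v')$ iff every $u\leq v$ satisfies $u\leq v'$. So on $V_\bot$ both $\Sim$ and
$\GSim$ coincide with the given order.

Let the integer $M\geq1$ bound the absolute values of all table entries. For $v\in V$ and
$a\in\A$ put
\[
\delta(s,a)(v)=\frac{M+f_v(a)}{2M|V|},\qquad \delta(t,a)(v)=\frac{M+g_v(a)}{2M|V|},
\]
and give the remaining probability to $\bot$. An up-set of $V_\bot$ is either $V_\bot$ itself
or an up-set $U$ of $V$. In the latter case
$\delta(s,\pi,\sigma)(U)-\delta(t,\pi',\sigma')(U)$ is the weight of $U$ divided by $2M|V|$. Now
Lemma~\ref{lem:hall} gives (a).

A monotone $k:V_\bot\to[0,1]$ extends to a $\GSim$-monotone function on all states by
$x\mapsto\max\set{k(v)\mid v\GSim x}$, where $\max\emptyset=0$. Substituting
$\kappa(v)=k(v)-k(\bot)$ in $\Val_{\GSim}(s,t)$ and scaling gives (b).

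In case (c), the condition in (b) says that
$\max_\kappa\min_\sigma\sum_v\kappa(v)f_v(\pi,\sigma)\leq0$ for each $\pi$, where $\kappa$
ranges over the monotone functions into $[0,1]$. The sum is bilinear in $\kappa$ and $\sigma$.
By the minimax theorem, the condition holds iff for each $\pi$ a single $\sigma$ works for all
$\kappa$, or equivalently for all up-sets. This is the condition in (a). \qed
\end{proof}

With two actions, a player controls only one real number. We next show that a poset of
polynomial size can read $n$ bits from it. For $a\in\set{0,1}^n$ define the \emph{code}
\[
K(a)=\sum_{i=1}^n4^ia_i.
\]
A \emph{term} is a product of literals $a_i$ and $\neg a_i=1-a_i$. A \emph{positive form} is a
sum $q=\sum_T\lambda_TT$ of terms with rational coefficients $\lambda_T\geq0$, and we write
$\|q\|=\sum_T\lambda_T$.

\begin{lemma}\label{lem:parabola}
Given a positive form $q$ in $n\geq0$ variables, one can build in polynomial time a poset whose
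weights are rational linear combinations of $1,y,y^2,h$, with the following property. For all
reals $y,h$ with $h+\|q\|\leq\frac12$, every up-set has weight at most $0$ iff
\begin{equation}\label{eq:parabola}
(y-K(a))^2\ \geq\ q(a)+h\qquad\text{for all }a\in\set{0,1}^n.
\end{equation}
\end{lemma}
\begin{proof}
Introduce $n$ further Boolean variables $\bar a_i$, unrelated to the $a_i$, and abbreviate
$b_i=1-\bar a_i$. Let $\tilde q(a,\bar a)$ be $q$ with each literal $\neg a_i$ replaced by
$\bar a_i$. Define
\[
E(a,\bar a)=-(y-K(a))(y-K(b))-\frac12\sum_i16^i(a_i-b_i)^2+\tilde q(a,\bar a)+h.
\]
If $a=b$, then $E=-(y-K(a))^2+q(a)+h$. If $a\neq b$, let $i$ be the largest index at which they
differ. Then $|K(a)-K(b)|\leq\frac43\cdot4^i$, so the first summand is at most
$(K(a)-K(b))^2/4\leq\frac49\cdot16^i$. Hence
\[
E\leq\Bigl(\frac49-\frac12\Bigr)16^i+\frac12\leq-\frac89+\frac12<0.
\]
So (\ref{eq:parabola}) holds iff $E\leq0$ on all of $\set{0,1}^{2n}$.

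When we expand $E$ on Boolean arguments, the products $a_ib_i$ in the first two summands cancel:
\[
E=h-y^2+\sum_i\Bigl(4^iy-\frac{16^i}2\Bigr)(a_i+1-\bar a_i)
-\sum_{i\neq j}4^{i+j}a_i(1-\bar a_j)+\tilde q(a,\bar a).
\]
This is a multilinear polynomial in $a,\bar a$ in which every monomial of degree at least two
has a nonnegative constant coefficient. Let $V$ consist of its monomials, including all those
of degree zero and one. Put $v\leq v'$ if $v'$ divides $v$, and let the weight of a monomial be
its coefficient.

The monomials that are true under an assignment form an up-set, whose weight is the value of
$E$. Conversely, let $U$ be a nonempty up-set, and make exactly the variables in $U$ true. All
monomials in $U$ are then true. Any further true monomial has degree at least two, and so has
nonnegative weight. Thus the weight of $U$ is at most a value of $E$. \qed
\end{proof}

A \emph{test} on $a$ is an inequality $q(a)+h\leq0$, where $q$ is a positive form and $h$ is a
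real parameter with a given rational bound on $|h|$. Since $-a_i=\neg a_i-1$, every rational
linear inequality in the bits $a_i$ and in action probabilities is a test. Satisfying a CNF is
a test as well, with $q$ counting the violated clauses and $h=0$.

\begin{lemma}\label{lem:decode}
Given a list of tests, one can build in polynomial time a poset whose weights are rational
linear combinations of $1,y,y^2$ and the parameters of the tests, such that every up-set has
weight at most $0$ iff $y=K(a)$ for some $a\in\set{0,1}^n$ that passes all the tests.
\end{lemma}
\begin{proof}
We first force $y$ to be a code. Put $W_i=\sum_{j=1}^{i}4^j$ and require $0\leq y\leq W_n$. The
gaps between consecutive codes are the open intervals
\[
\bigl(4^iK(a')+W_{i-1},\ 4^iK(a')+4^i\bigr),\qquad 1\leq i\leq n,\quad a'\in\set{0,1}^{n-i}.
\]
For a given $i$, the number $y$ avoids all of them iff
\[
\Bigl(\frac{2y-W_{i-1}-4^i}{2\cdot4^i}-K(a')\Bigr)^2\ \geq\
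\Bigl(\frac{4^i-W_{i-1}}{2\cdot4^i}\Bigr)^2\qquad\text{for all }a'.
\]
The right-hand side is at most $\frac14$. So Lemma~\ref{lem:parabola} expresses this condition,
with $q=0$ and an affine function of $y$ in place of $y$.

Next, scale each test so that $|h|+\|q\|\leq\frac12$, and apply Lemma~\ref{lem:parabola} to it.
Suppose $y=K(a^*)$. For $a\neq a^*$, inequality (\ref{eq:parabola}) holds because its left-hand
side is at least $1$. For $a=a^*$, it says that $a^*$ passes the test. The disjoint union of all
these posets is as required. \qed
\end{proof}

Adding a player with a single action changes neither relation. For PA-simulation it is therefore
enough to treat the types $(1,1)$, $(1,2)$, $(2,0)$ and $(0,2)$. We handle the last three
together, by naming some of the players' distributions as follows.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|c|l|c}
type & $\ell$ & $u_1,\dots,u_{\ell-1}$ & $(\alpha,\beta)$\\ \hline
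$(1,2)$ & 4 & $\pi$, $\pi'$, the first component of $\sigma'$ & $\sigma$\\
$(2,0)$ & 2 & the first component of $\pi$ & $\pi'$\\
$(0,2)$ & 2 & the first component of $\sigma'$ & $\sigma$
\end{tabular}
\end{center}
Weights may be linear combinations of $1$, $u_i(j)$, $\alpha(j)$, $\beta(j)$ and
$\alpha(j)\beta(j')$, where actions are numbered from $1$. For such constraints the quantifier
prefix in Lemma~\ref{lem:gadget}(a) becomes
$\forall u_1\exists u_2\forall u_3\exists(\alpha,\beta)$ or $\forall u_1\exists(\alpha,\beta)$.

\begin{lemma}\label{lem:hard-two}
With two actions per player, deciding $\Sim$ is $\PiP4$-hard for type $(1,2)$ and $\PiP2$-hard
for types $(2,0)$ and $(0,2)$. For type $(1,1)$, both $\Sim$ and $\GSim$ are coNP-hard.
\end{lemma}
\begin{proof}
For the first three types, take a formula as in Proposition~\ref{prop:known}(a) with $r$ bits in
each block. Put $n=\ell r$ and $a=(a^1,\dots,a^\ell)$, and let $\bin(a^i)\in\set{0,\dots,2^r-1}$
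be the number with binary digits $a^i$. Impose $\alpha(1)=\beta(1)$. Apply
Lemma~\ref{lem:decode}, substituting $4^{n+1}\alpha(1)$ for $y$ and $16^{n+1}\alpha(1)\beta(1)$
for $y^2$, to the tests $\varphi(a)$ and
\begin{align*}
\bin(a^i)\leq2^ru_i(1)&\leq\bin(a^i)+1 &&\text{for odd }i<\ell,\\
2^ru_i(1)&=\bin(a^i) &&\text{for even }i<\ell.
\end{align*}
Let $s,t$ be given by Lemma~\ref{lem:gadget}. We give the argument for $\ell=4$. For $\ell=2$,
omit the two middle blocks.

Suppose the formula is true. Given $u_1$, fix an $a^1$ that passes its test. Let $a^2$ be a
winning reply, and set $u_2(1)=2^{-r}\bin(a^2)$. Given $u_3$, fix an $a^3$ that passes its test,
and let $a^4$ be a winning reply. Then $\alpha(1)=\beta(1)=4^{-n-1}K(a)$ satisfies the
constraint, so $s\Sim t$.

Suppose $s\Sim t$. Given $a^1$, set $u_1(1)=2^{-r}(\bin(a^1)+\frac12)$, so that only $a^1$ passes
the first test. A winning reply $u_2$ satisfies $2^ru_2(1)=\bin(a^2)$ for exactly one $a^2$.
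Given $a^3$, set $u_3(1)=2^{-r}(\bin(a^3)+\frac12)$. A winning reply $(\alpha,\beta)$ then
encodes a satisfying assignment that extends $a^1,a^2,a^3$. So the formula is true.

For type $(1,1)$, let $\varphi$ be a 3-CNF with $n$ variables and $N$ clauses. The truth value
of a clause $l_1\vee l_2\vee l_3$ is the positive form
$l_1+(\neg l_1)l_2+(\neg l_1)(\neg l_2)l_3$. Let $q$ be the sum of these forms divided by $6N$,
and let $h=-(N-1)/(6N)$. Impose $\sigma(1)=\pi(1)$, and apply Lemma~\ref{lem:parabola} with
$4^{n+1}\pi(1)$ for $y$ and $16^{n+1}\pi(1)\sigma(1)$ for $y^2$. We have $q(a)+h>0$ iff $a$
satisfies $\varphi$. So (\ref{eq:parabola}) holds for all $y\in[0,4^{n+1}]$ iff $\varphi$ is
unsatisfiable. All $g_v$ are zero, so Lemma~\ref{lem:gadget}(a) and (c) apply. \qed
\end{proof}

When the number of actions is unrestricted, a mixed action can hold a whole vector of reals.

\begin{lemma}\label{lem:hard-real}
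Deciding $\Sim$ is $\PiR4$-hard for type $(1,2)$ and $\PiR2$-hard for types $(2,0)$ and $(0,2)$.
Deciding $\GSim$ is $\PiR2$-hard for type $(2,1)$. Both relations are $\PiR1$-hard for type
$(1,1)$.
\end{lemma}
\begin{proof}
Take a sentence as in Proposition~\ref{prop:known}(b). Let $z_1,\dots,z_r$ list the coordinates
$\xi_{ij}$ of the $\xi_i$, new variables $\eta_{ij}$ for $i<\ell$ and $j\leq n$, and one new
variable for each partial product in each monomial of $p$. Give each player $r+1$ actions and
read $z_j$ as $r\alpha(j)$. Impose $\alpha=\beta$ and $z_j\leq1$. Then $z$ ranges over exactly
$[0,1]^r$. Quadratic conditions on $z$ can be expressed, since
$z_jz_{j'}=r^2\alpha(j)\beta(j')$.

Impose the equations that define the partial products, and the equation $p=0$, which is now
linear. For $i<\ell$ and $j\leq n$ also impose
\[
\eta_{ij}=u_i(j),\qquad \xi_{ij}\leq n\eta_{ij},\qquad (1-\xi_{ij})(n\eta_{ij}-\xi_{ij})=0.
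\]
These conditions force $\xi_{ij}=\min(1,nu_i(j))$, and this formula maps the distributions $u_i$
onto $[0,1]^n$. Given the $u_i$, a suitable $(\alpha,\beta)$ exists iff $p=0$ has a solution
$\xi_\ell\in[0,1]^n$ for the resulting $\xi_1,\dots,\xi_{\ell-1}$. Lemma~\ref{lem:gadget}(a)
gives the claims for the first three types.

For type $(2,0)$, the sentence just obtained has the form
\begin{equation}\label{eq:system}
\forall\pi\ \exists\pi':\quad F_b(\pi)\leq G_b(\pi')\ \text{ for all }b\in B.
\end{equation}
Add an opponent with action set $B$. Let $V$ be an antichain with an element $v_0$, whose tables
are $F_b$ and $G_b$ when the opponent plays $b$, and with elements $b^{\pm}$, for which
$f=\pm\sigma(b)$ and $g=\pm\sigma'(b)$. If (\ref{eq:system}) is true, then choosing
$\sigma=\sigma'$ shows $s\Sim t$, and hence $s\GSim t$. Conversely, assume $s\GSim t$ and fix
$\pi$. In Lemma~\ref{lem:gadget}(b) take $\kappa(v_0)=1$ and
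$\kappa(b^+)-\kappa(b^-)=-F_b(\pi)$. The left-hand side is at least $0$, so some $\pi'$ has
$G_b(\pi')-F_b(\pi)\geq0$ for all $b$. This proves the claim for type $(2,1)$.

For type $(1,1)$, take $\chi$ as in Proposition~\ref{prop:known}(c), with $n\geq4$. The actions
of $\pone$ are $1,\dots,n$, and those of $\ptwo$ are the triples $b$. Define $f_i(\pi,b)$, which
is linear in $\pi$, by
\[
\chi(b)\cdot\det\bigl(1,\ \pi(i),\ x_i\bigr)_{i\in b}=\sum_{i=1}^nx_if_i(\pi,b)
\qquad\text{for all }x\in\Real^n.
\]
Impose $f_i(\pi,\sigma)=0$ for all $i$. For a given $\pi$ there is no solution $\sigma$ iff $0$
is outside the convex hull of the vectors $(f_i(\pi,b))_i$. By separation, this holds iff some
$x$ makes all the displayed expressions positive, that is, iff some points $(\pi(i),x_i)$
realise $\chi$. Any realisation can be translated and scaled so that its first coordinates form
a distribution. So $s\Sim t$ iff $\chi$ has no realisation, and Lemma~\ref{lem:gadget}(c) covers
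$\GSim$. \qed
\end{proof}

The fourth level does not depend on exponentially fine distinctions, as long as the number of
actions may grow. Let $\Step^\varepsilon_R$ be $\Step_R$ with the lifting relaxed to
$\Delta(T)\leq\Theta(R(T))+\varepsilon$ for all $T$.

\begin{proposition}\label{prop:robust}
From a formula of length $N$ as in Proposition~\ref{prop:known}(a), with $\ell=4$, one can
compute in polynomial time a PGS of type $(1,2)$, states $s,t$ and $\varepsilon\geq N^{-O(1)}$
with the following properties. The probabilities have a common denominator $N^{O(1)}$. If the
formula is true then $s\Sim t$, and otherwise even $\Step^\varepsilon_{\Sim}(s,t)$ fails.
\end{proposition}
\begin{proof}
Let the blocks have $r$ bits, put $n=4r$, and give each player $n+1$ actions. For $j\leq n$
write $z_j=n\alpha(j)$ and $z'_j=n\beta(j)$, and divide $z$ into blocks $z^1,\dots,z^4$. Impose
$z_j=z'_j$ and $z_j(1-z'_j)=0$, and require the literals of each clause, evaluated at $z$, to
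sum to at least $1$. For $j\leq r$ and $i\in\set{1,3}$ impose
\[
z^2_j=ru_2(j),\qquad z^i_j-1\leq u_i(j)-u_i(r+j)\leq z^i_j.
\]
The poset is an antichain and the tables have integer entries of magnitude $O(n^2)$. So the
common denominator $2M|V|$ in Lemma~\ref{lem:gadget} is polynomial. If the formula is true, we
obtain $s\Sim t$ by reading $a^i_j=1$ iff $u_i(j)\geq u_i(r+j)$, for $i\in\set{1,3}$, and
playing winning replies.

Put $\eta=1/(20r)$ and $\varepsilon=\eta/(2M|V|)$. If $\Step^\varepsilon_{\Sim}(s,t)$ holds, then
taking singletons for $T$ shows that all inequalities can be met up to an error $\eta$. The
cases $z_j\leq\frac12$ and $z_j>\frac12$ show that each $z_j$ is then within $3\eta$ of a bit.
These bits satisfy $\varphi$, since $9\eta<1-\eta$. The second block is determined by $u_2$,
since $4\eta<\frac12$. Any value of block $i\in\set{1,3}$ can be enforced by letting $u_i$ put
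mass $1/r=20\eta$ on action $j$ if $a^i_j=1$, and on action $r+j$ otherwise. So the formula is
true. \qed
\end{proof}

\section{Decision Procedures for PA-Simulation}
\label{sec:upper}

We first observe that the greatest fixpoint costs no additional quantifier. A
\emph{$\mathrm{\Sigma}_\ell$-formula} is a prenex formula over $\Real$ with $\ell$ alternating
blocks, the first of them existential.

\begin{lemma}\label{lem:fix}
Let $\ell\geq1$. If $\neg\Step_R(s,t)$ is expressed by a $\mathrm{\Sigma}_\ell$-formula in the
$0/1$ entries of $R$, computable in polynomial time, then deciding $\Sim$ is in $\PiR\ell$. If
deciding $\neg\Step_R(s,t)$ is in $\SigP\ell$, then deciding $\Sim$ is in $\PiP\ell$. The same
holds for $\Val$ and $\GSim$.
\end{lemma}
\begin{proof}
We have $s\not\Sim t$ iff there are relations $R_0\supseteq\dots\supseteq R_{|S|^2}$ such that
$R_0$ is equality of labels, the last relation omits $(s,t)$, and each pair in
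$R_i\setminus R_{i+1}$ violates $\Step_{R_i}$. Indeed, the refinement sequence is of this kind,
and by monotonicity every member of such a sequence contains $\Sim$. Guess the sequence in the
first block. There remain polynomially many conditions with disjoint bound variables, and their
quantifiers can be merged block by block. \qed
\end{proof}

Against a single opponent, the third quantifier can be removed. This part of the argument
of~\cite{ZP12} is valid, and it applies to a team $\pone$ of any size.

\begin{lemma}\label{lem:convex}
If $o\leq1$, then $\Step_R(s,t)$ is equivalent to
\begin{equation}\label{eq:convex}
\forall\pi\ \exists\pi'\ \exists(\sigma_b)_b:\quad
\delta(s,\pi,\sigma_b)\lift{R}\delta(t,\pi',b)\ \text{ for all }b,
\end{equation}
where $b$ ranges over the deterministic actions of team $\ptwo$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, answer $\sigma'$ by $\sum_b\sigma'(b)\sigma_b$, which is a
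mixed action because $o\leq1$, and mix the weight functions in the same proportions. \qed
\end{proof}

With a bounded number of actions, Lemma~\ref{lem:hall} turns $\Step$ into a sentence with a
fixed number of variables but exponentially many inequalities. The next lemma, a consequence of
cylindrical algebraic decomposition, makes its quantifiers discrete. The \emph{height} of an
integer polynomial is the largest absolute value of a coefficient.

\begin{lemma}\label{lem:small}
For all $d,e$ there are constants $e_1,\dots,e_d$ with the following property. Let $H\geq2$, and
let $\Psi(z_1,\dots,z_d)$ be a Boolean combination, of any length, of sign conditions on integer
polynomials of degree at most $e$ and height at most $H$. Let $A_i$ be the set of real roots of
nonzero univariate integer polynomials of degree at most $e_i$ and height at most $H^{e_i}$. For
any quantifiers $Q_i$, restricting each $z_i$ to $A_i$ does not change the truth value of
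$Q_1z_1\cdots Q_dz_d\,\Psi$.
\end{lemma}
\begin{proof}
Let $P_d$ be the set of polynomials in $\Psi$, and obtain $P_{i-1}$ from $P_i$ by Collins's
projection along $z_i$~\cite[Ch.~5 and~11]{BPR06}. Each member of $P_{i-1}$ is a coefficient or
a subresultant coefficient formed from at most two members of $P_i$, their truncations and
derivatives. So all these polynomials have degree $O(1)$ and height $H^{O(1)}$, however many
there are.

The sets $P_i$ define a cylindrical decomposition of $\Real^1,\dots,\Real^d$ with two
properties. First, the truth value of $Q_{i+1}z_{i+1}\cdots Q_dz_d\,\Psi$ is constant on each
cell of $\Real^i$. Second, the cells above a point $(z_1,\dots,z_{i-1})$ cut the line into the
roots of the nonzero polynomials $p(z_1,\dots,z_{i-1},\cdot)$, for $p\in P_i$, and the
intervals that these roots leave. Each piece contains a root, the midpoint of two roots, a root
plus or minus $1$, or the number $0$.

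If $z_1,\dots,z_{i-1}$ are algebraic of degree $O(1)$ and height $H^{O(1)}$, then so are these
numbers. We can therefore choose $e_1,\dots,e_d$ in turn so that $A_i$ meets every piece above
every point of $A_1\times\dots\times A_{i-1}$. Now restrict the quantifiers one at a time, from
the outermost inwards. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Fix a type $(c,o)$, and consider deciding $s\Sim t$ in a PGS of this type with probabilities in
binary. If $c+o\leq1$, the problem is in P. Otherwise let
\[
\ell=\begin{cases}
1&\text{if }c=o=1,\\
4&\text{if }c\geq1\text{ and }o\geq2,\\
2&\text{in the remaining cases.}
\end{cases}
\]
Then the problem is $\PiR\ell$-complete. For every fixed $m\geq2$, its restriction to at most
$m$ actions per player is $\PiP\ell$-complete. The lower bounds hold for structures in which
every play is absorbed within three steps.
\end{theorem}
\begin{proof}
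Hardness follows from Lemmas~\ref{lem:hard-two} and~\ref{lem:hard-real}, and the structures of
Lemma~\ref{lem:gadget} have the stated depth. If $c+o\leq1$, then convexity lets us restrict
$\pi$ in (\ref{eq:convex}) to deterministic actions, because either $\pi$ or $\sigma$ is trivial.
Each refinement round then consists of polynomially many linear programs. For the other upper
bounds we use Lemma~\ref{lem:fix}.

\emph{Unrestricted actions.} The lifting asks for a weight function $w$, whose support is
controlled by the equations $(1-R(x,x'))\,w(x,x')=0$. The variables $w$ join the last
existential block. So $\Step$ has four blocks in general. It has two if $c=0$, and by
Lemma~\ref{lem:convex} also if $o\leq1$. If $c=o=1$, then for fixed $\pi$ and $R$ the conditions
in (\ref{eq:convex}) are linear in $\pi'$, the $\sigma_b$ and the weight functions. By Farkas'
lemma their infeasibility is an existential statement, so $\neg\Step$ is a
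$\mathrm{\Sigma}_1$-formula.

\emph{At most $m$ actions, $\ell\in\set{2,4}$.} Use the same quantifier prefixes, but express the
lifting by the inequalities of Lemma~\ref{lem:hall}. The number of variables and the degrees are
now bounded. After clearing denominators, the heights have polynomially many bits. By
Lemma~\ref{lem:small} we may quantify over algebraic numbers of bounded degree, each named by a
polynomial and the index of a root. These names have polynomial length.

It remains to evaluate the lifting at such a point in polynomial time. Run the Edmonds--Karp
maximum flow algorithm, which makes polynomially many augmentations for arbitrary real
capacities. Keep each residual capacity as an integer combination of the initial capacities. An
augmentation at most doubles the largest coefficient, so the coefficients have polynomially many
bits. Each comparison asks for the sign of a polynomial of bounded degree at the chosen point,
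and is decided by Proposition~\ref{prop:known}(d).

\emph{At most $m$ actions, $\ell=1$.} For fixed $\pi$, each inequality
$\delta(s,\pi,\sigma_b)(T)\leq\delta(t,\pi',b)(R(T))$ defines a convex set of tuples of
distributions $(\pi',(\sigma_b)_b)$, in dimension at most $d=m+m^2$. By Helly's theorem, these
sets have empty intersection iff some $d+1$ or fewer of them do. Guess the corresponding pairs
$(b,T)$. Proposition~\ref{prop:known}(d) decides whether there is a $\pi$ for which the guessed
inequalities have no common solution. So $\neg\Step$ is in NP. \qed
\end{proof}

\begin{theorem}\label{thm:game}
Fix a type $(c,o)$, with probabilities in binary. Deciding $s\GSim t$ is in P if $c=0$ or $o=0$.
For $o\geq1$, it is $\PiR1$-complete if $c=1$ and $\PiR2$-complete if $c\geq2$. For $c,o\geq1$
and any fixed $m\geq2$, its restriction to at most $m$ actions per player is coNP-complete.
\end{theorem}
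\begin{proof}
Hardness again follows from Lemmas~\ref{lem:hard-two} and~\ref{lem:hard-real}. If one team is
empty, then $\Pre(k)$ is a maximum or a minimum over deterministic joint actions. So $\Val_R$ is
decided by one linear program in $k$ for each joint action.

In general, $\Val_R(s,t)$ fails iff $\Pre(k)(s)\geq\theta>\Pre(k)(t)$ for some $R$-monotone $k$
and some $\theta$. The minimum in $\Pre$ is attained at a deterministic joint action of team
$\ptwo$. So the first inequality is an existential statement and the second is a universal one,
which gives a $\mathrm{\Sigma}_2$-formula. If $c=1$, then $\Pre(k)(t)$ is the value of a matrix
game. By the minimax theorem, the second inequality is then witnessed by a distribution on the
joint actions of team $\ptwo$, and we get a $\mathrm{\Sigma}_1$-formula.

Finally, $\Pre(k)(s)$ and $\Pre(k)(t)$ depend only on the $2|\A|$ numbers $\delta(s,a)\cdot k$ and
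$\delta(t,a)\cdot k$. By Carath\'eodory's theorem, we may take $k$ to be a convex combination of
the indicators of $2|\A|+1$ up-sets. If $|\A|$ is bounded, guess these sets. The remaining
sentence has a fixed number of variables, and Proposition~\ref{prop:known}(d) decides it.
Lemma~\ref{lem:fix} completes the proof. \qed
\end{proof}

The two-action reductions use long probabilities and a nontrivial order on the successor states.
Unless P${}={}$NP, both are necessary.

\begin{theorem}\label{thm:easy}
Fix the type and a bound on the number of actions.
\begin{enumerate}
\item[(a)] If $D$ is a common denominator of the transition probabilities, then $\Sim$ is
computable in time polynomial in $D$ and the input length.
\item[(b)] PA-bisimilarity is computable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we describe the lifting by polynomially many inequalities.
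Proposition~\ref{prop:known}(d) then decides $\Step_R(s,t)$, and refinement needs $O(|S|^4)$ such
decisions.

(a) Let $Z$ be the polytope of pairs $k,k':S\to[0,1]$ with $k(x)\leq k'(x')$ whenever
$x\mathrel{R}x'$. For each $(k,k')\in Z$, the lifting implies
$\delta(s,\pi,\sigma)\cdot k\leq\delta(t,\pi',\sigma')\cdot k'$. This inequality is determined by
the vector
\[
\gamma(k,k')=\bigl(D\,\delta(s,a)\cdot k,\ D\,\delta(t,a)\cdot k'\bigr)_{a\in\A}.
\]
For each point of $\set{0,\dots,D}^{2|\A|}$, decide by linear programming whether it lies in
$\gamma(Z)$, and if so keep its inequality. The indicators of $T$ and $R(T)$ give such a point
for every $T\subseteq S$. By Lemma~\ref{lem:hall}, the kept inequalities are equivalent to the
lifting.

(b) Start from equality of labels, and in each round keep $(s,t)$ iff both $\Step_R(s,t)$ and
$\Step_R(t,s)$ hold. By monotonicity the limit is the largest symmetric PA-simulation. If $R$ is
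an equivalence, then $\Delta\lift{R}\Theta$ says that $\Delta$ and $\Theta$ agree on each of its
at most $|S|$ classes. In that case $\Step_R$ is reflexive, and it is transitive by composing the
replies. So the next relation is again an equivalence. \qed
\end{proof}

\paragraph{Remark.}
Merging the opponents into one player does not change $\Pre$. Hence PA-simulation in the merged
structure is still contained in the game simulation of the original one. For applications that
only need to preserve values, Theorem~\ref{thm:main} shows what this saves: level four drops to
level one for a single player, and to level two for a larger team. The members of team $\pone$
cannot be merged in the same way, since shared randomness can increase what they
enforce~\cite{BHMST26}.

\section{Conclusion}
\label{sec:conclusion}

We have determined the complexity of PA-simulation and of game simulation for all fixed numbers
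of independently randomising players. One player against two already makes PA-simulation
complete for the fourth level of the real hierarchy. With two actions each and binary
probabilities, it is complete for the fourth level of the polynomial hierarchy. On the latter
structures PA-bisimilarity is polynomial and game simulation is in coNP, although PA-simulation
lies between these two relations.

Two questions remain. Our reductions use probabilistic transitions, and we have not classified
deterministic structures with mixed actions and unboundedly many actions. Also,
Proposition~\ref{prop:robust} allows an inverse polynomial tolerance, and we do not know whether
the fourth level persists when the tolerance is a constant.

\end{document}
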